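\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\xt}{x_{true}}

\title{The Worst-Case Cost of Best Possible Regularized Solutions
and the Order Optimality of Hybrid LSQR
for Model Discrete Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many products with $A$ and $A^T$ does it take to solve a discrete ill-posed
problem as accurately as the truncated singular value decomposition (TSVD)?
We answer this question up to constant factors, in exact arithmetic and in the
worst case over the following class. The noise is Gaussian and white, the size
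and rank of $A$ are arbitrary, its nonzero singular values $\sigma_j$ lie within
a fixed factor $\zeta>1$ of $j^{-\alpha}$, and the SVD coefficients of the exact
data are bounded by $\sigma_j^{1+\beta}$, where $2\alpha\beta>1$. Let $k_0$ be
the transition point of TSVD for this class. We prove that the least error of any
adaptive randomized algorithm making $K$ products in $d$ passes over the matrix,
where $d\le K$ exceeds a constant, has the order of the TSVD error with
$\min\{Kd^{1/\alpha},k_0\}$ terms. Thus order $k_0^{\alpha/(1+\alpha)}$ products
are necessary and sufficient for the best TSVD accuracy, while a method with a
bounded number of passes needs order $k_0$. Hybrid LSQR, with a truncation level
set from $\beta$ and the noise level, attains the optimal cost for every
$\alpha>0$. The best iterate of pure LSQR does so, uniformly in the size of $A$,
if and only if $\alpha>1/2$. For geometrically decaying singular values the
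optimal cost has order $k_0$, and hybrid LSQR attains it as well.
\end{abstract}

\section{Introduction}

This paper is concerned with the least squares problem
\begin{equation}\label{problem}
 \min_{x\in\R^n}\|Ax-b\|,\qquad A\in\R^{m\times n},\quad b=\hat b+e,
\end{equation}
in which the singular values of $A$ fall off gradually towards zero, as they do
for discretized integral equations of the first kind \cite{ehn,hansen}.
Here $\|\cdot\|$ is the 2-norm, $\hat b$ lies in the range of $A$, and the entries
of $e$ are independent Gaussian variables with mean zero and variance $\eta^2$,
$0<\eta\le1$. The aim is to approximate $\xt=A^\dagger\hat b$.

Let $\sigma_1\ge\cdots\ge\sigma_r>0$ be the nonzero singular values of $A$, with
left and right singular vectors $u_j$ and $v_j$, and put $\sigma_j=0$ for $j>r$.
The degree of ill-posedness is described by a profile $s_j$. The power law
$s_j=j^{-\alpha}$ gives mildly ill-posed problems for $0<\alpha\le1$ and
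moderately ill-posed ones for $\alpha>1$. The geometric profile
$s_j=\rho^{1-j}$, $\rho>1$, gives severely ill-posed ones.
Fix a profile, $\beta>0$ and $\zeta>1$. We denote by $\cC$ the class of all pairs
$(A,\hat b)$, of any size and rank, for which
\begin{equation}\label{class}
 \zeta^{-1}s_j\le\sigma_j\le\zeta s_j,\qquad
 |u_j^T\hat b|\le\sigma_j^{1+\beta},\qquad j=1,\ldots,r.
\end{equation}
The second condition is the usual model of the discrete Picard condition
\cite{hansen,hj}, written as an inequality. For the power law we always assume
$2\alpha\beta>1$, which is the condition for $\|\xt\|$ to be bounded on $\cC$.
We put $\nu=\beta-1/(2\alpha)$ for the power law and $\nu=\beta$ for the
geometric profile.

The TSVD solution with truncation level $\theta$ and its mean square error are
\begin{equation}\label{tsvd}
 x_\theta^{TSVD}=\sum_{\sigma_j\ge\theta}\frac{u_j^Tb}{\sigma_j}v_j,\qquad
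 \E\|x_\theta^{TSVD}-\xt\|^2=\sum_{\sigma_j<\theta}(v_j^T\xt)^2
 +\sum_{\sigma_j\ge\theta}\frac{\eta^2}{\sigma_j^2}.
\end{equation}
The noise overtakes the Picard bound at the level $\tau_0$ and the transition
point $k_0$ given by
\[
 \tau_0=\eta^{1/(1+\beta)},\qquad k_0=\max\{j:s_j\ge\tau_0\}.
\]
By \eqref{tsvd}, the choice $\theta=\tau_0$ has a mean square error
$\mathcal O(\tau_0^{2\nu})$ on $\cC$. If the Picard bounds are equalities and
$r\ge2k_0$, then no truncation has an error of smaller order. Following Huang
and Jia \cite{hj}, but allowing a constant factor, we say that a method finds a
\emph{best possible regularized solution} if its error is
$\mathcal O(\tau_0^\nu)$ throughout $\cC$.

For large problems the SVD is unavailable, and $A$ is accessed through products
with vectors. The standard solvers are LSQR \cite{ps} and its hybrid variants,
which regularize the projected problem \cite{cg,hanke,os}. Huang and Jia
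\cite{hj} asked when these solvers find a best possible solution. They estimated
the distance from the Krylov subspace to the dominant right singular subspace,
and the error $\gamma_k$ of the associated rank $k$ approximation to $A$.
They concluded that mildly ill-posed problems generally call for a hybrid method,
which is run until all the needed SVD components have been captured.
Jia \cite{jia} sharpened the estimates for $\alpha>1/2$ and conjectured that pure
LSQR suffices. For $\alpha>1/2$, Hucker and Rei\ss{} \cite{hr} proved that the
linearly interpolated iterates attain the minimax rate under white noise and a
source condition. For deterministic noise, it is classical that conjugate
gradients resolve the singular values above a level $\theta$ in
$\mathcal O(\theta^{-1/(1+\alpha)})$ steps; see \cite{np} and
\cite[Chapter~7]{ehn}.

These results do not say what a best possible solution must cost. Randomized SVD
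methods \cite{hmt,xz}, block methods, and randomized or subspace preconditioners
\cite{ftu,hv,jhs} all leave the Krylov subspace of LSQR, and one of them might be
much cheaper. Nemirovsky's lower bounds \cite{nem92} concern deterministic
algorithms. For randomized solvers of linear systems, Braverman et al.\
\cite{bhsw} obtained a bound that is sharp up to logarithms from a Wishart
matrix. Derezi\'nski, Epperly and Meyer \cite{dem} and Shamir \cite{shamir}
obtained the sharp dependence on the condition number, and \cite{dem,dlnr} treat
outlying singular values. See also \cite{cemmu,dmmm,wu} for recent lower bounds.
There are two obstacles to using such bounds for \eqref{problem}. First, the hard
matrices of \cite{dem,shamir} have dimension at least quadratic in the number $K$
of products, whereas \eqref{class} allows only $\mathcal O(K)$ singular values of
size $s_K$. Second, a hard block small enough to fit into \eqref{class} carries
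too little of the solution, because the Picard condition limits each coefficient
separately.

In this paper we determine the cost up to constant factors. An \emph{algorithm}
is given $b$, $\eta$, the size of $A$ and the parameters of $\cC$. In one
\emph{pass} it multiplies either $A$ or $A^T$ by a block of vectors, and each
vector counts as one product. The blocks and the output $\tilde x$ may be
arbitrary measurable functions of a random seed and of everything seen before.
Let $\varepsilon(K,d)$ be the infimum of the numbers $\epsilon$ for which some
algorithm, with at most $K$ products in at most $d$ passes, satisfies
$\|\tilde x-\xt\|\le\epsilon$ with probability at least $9/10$ on every problem
in $\cC$. Our main result, Theorem~\ref{main}, states that for the power law
\begin{equation}\label{law}
 \varepsilon(K,d)\asymp\max\Big\{\frac{s_K}{d},\,\tau_0\Big\}^{\nu},
 \qquad d_0\le d\le K,
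\end{equation}
where $d_0$ is a constant. In other words, $K$ products in $d$ passes are worth
$Kd^{1/\alpha}$ SVD components. A best possible solution therefore costs order
$k_0^{\alpha/(1+\alpha)}$ products. Hybrid LSQR attains this cost for every
$\alpha>0$, and the best iterate of pure LSQR attains it on $\cC$ exactly when
$\alpha>1/2$. For the geometric profile the cost has order $k_0$. The main new
device is a rank one coupling, which spreads the solution of a small Gaussian
system over many singular vectors while revealing nothing about that system.

Section~\ref{upper} proves the upper bounds, for hybrid LSQR, for pure LSQR and
for a deflated method that saves passes. Section~\ref{lower} proves the lower
bounds and \eqref{law}. Section~\ref{concl} contains the conclusions.

All computations are in exact arithmetic. The letters $c$ and $C$ denote positive
constants that depend only on $\alpha$ (or $\rho$), $\beta$ and $\zeta$, unless
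stated otherwise, and $X\asymp Y$ means $cY\le X\le CY$. We write $H=A^TA$,
$b_j=u_j^Tb$, and $e_1$ for the first coordinate vector. Sums over singular values
run over $j\le r$. A Gaussian matrix has independent standard normal entries.

\section{The regularization of hybrid LSQR}\label{upper}

With $2k$ products, $k$ steps of Lanczos bidiagonalization started from $b$ give
$AQ_k=P_{k+1}B_k$. The matrix $B_k$ is lower bidiagonal, $P_{k+1}$ and $Q_k$ have
orthonormal columns, and $Q_k$ spans
$\mathcal K_k(H,A^Tb)=\mathrm{span}\{A^Tb,\ldots,H^{k-1}A^Tb\}$.
The LSQR iterate is $x^{(k)}=\|b\|Q_kB_k^\dagger e_1$. The hybrid LSQR iterate
$x_\theta^{(k)}$ is obtained by first replacing the singular values of $B_k$
below $\theta$ by zero. With $T_k=B_k^TB_k=Q_k^THQ_k$ we have
\begin{equation}\label{hybrid}
 x_\theta^{(k)}=\|A^Tb\|Q_kf_\theta(T_k)e_1,\qquad
 x_\theta^{TSVD}=f_\theta(H)A^Tb,
\end{equation}
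where $f_\theta(\lambda)=1/\lambda$ for $\lambda\ge\theta^2$ and
$f_\theta(\lambda)=0$ otherwise. If the process terminates early, we keep its last
matrices for all larger $k$. In either case the standard identity
\begin{equation}\label{exact}
 q(H)A^Tb=\|A^Tb\|Q_kq(T_k)e_1
\end{equation}
holds for every polynomial $q$ of degree less than $k$.

The number of steps needed for the level $\theta$ is governed by
\[
 \kappa(\theta)=\min_{j\ge0}\Big(j+\frac{\sigma_{j+1}}{2\theta}\Big).
\]
The first theorem shows that, after a multiple of $\kappa(\theta)$ steps, the
distance from the hybrid iterate to the TSVD solution is controlled by the SVD
components near $\theta$. It needs no assumption on the singular values or the
Ritz values. Its proof begins with the classical idea of giving each large
singular value its own zero \cite{al,np}.

\begin{theorem}\label{shadow}
Let $A$ and $b$ be arbitrary, let $\theta>0$, and let $p\ge1$ be an integer.
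For every $k\ge2p^2\kappa(\theta)+p$,
\begin{equation}\label{band}
 \|x_\theta^{(k)}-x_\theta^{TSVD}\|^2\le C_p\sum_j
 \min\Big\{\frac{\sigma_j}{\theta},\frac{\theta}{\sigma_j}\Big\}^{4p}
 \frac{b_j^2}{\sigma_j^2},
\end{equation}
where $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}
Let $i$ attain the minimum in $\kappa(\theta)$. For $1\le j\le i$, comparison with
the index $j-1$ gives $\sigma_j\ge2(i-j+1)\theta$. Hence
$\sum_{j\le i}\sigma_j^{-2}\le\pi^2/(24\theta^2)$.
Put $l=\max\{1,\lceil\sigma_{i+1}/(2\theta)\rceil\}$ and define the Fej\'er
polynomial $\phi_0$, of degree $l-1$, by
\[
 \phi_0(4l^2\theta^2\sin^2t)=\Big(\frac{\sin lt}{l\sin t}\Big)^2.
\]
Its zeros are positive, $\phi_0(0)=1$, and
$-\phi_0'(0)=(l^2-1)/(12l^2\theta^2)$. On $(0,4l^2\theta^2]$, which contains
$\sigma_j^2$ for $i<j\le r$, we have
$0\le\phi_0(\lambda)\le\min\{1,4\theta^2/\lambda\}$. Now set
\[
 \phi(\lambda)=\phi_0(\lambda)\prod_{j\le i}\Big(1-\frac{\lambda}{\sigma_j^2}\Big),
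 \qquad \psi=1-(1-\phi^{2p})^p.
\]
Then $\deg\phi\le\kappa(\theta)$, $\deg\psi\le2p^2\kappa(\theta)$ and $\psi(0)=1$.
Since $\psi\le p\phi^{2p}$ wherever $0\le\phi\le1$,
\begin{equation}\label{psi}
 0\le\psi(\sigma_j^2)\le\min\{1,\,p(2\theta/\sigma_j)^{4p}\},\qquad j=1,\ldots,r.
\end{equation}
The reciprocals of the zeros of $\phi$ sum to at most
$(1/12+\pi^2/24)\theta^{-2}<1/(2\theta^2)$. Therefore
$1-\lambda/(2\theta^2)\le\phi(\lambda)\le1$ on $[0,\theta^2]$, and on this interval
\begin{equation}\label{flat}
 \psi\ge\phi^{2p}\ge4^{-p},\qquad 0\le1-\psi(\lambda)\le(p\lambda/\theta^2)^p.
\end{equation}

Consider the two polynomials
\[
 q(\lambda)=\frac{1-\psi(\lambda)}{\lambda},\qquad
 w(\lambda)=\frac{\psi(\lambda)}{\lambda}\Big(\frac{4p\lambda}{\theta^2}\Big)^p,
\]
whose degrees are less than $k$. We have $|f_\theta-q|\le|w|$ on the whole of
$(0,\infty)$. For $\lambda<\theta^2$ this follows from \eqref{flat}, and for
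$\lambda\ge\theta^2$ it follows from $f_\theta-q=\psi/\lambda$.
By \eqref{hybrid} and \eqref{exact},
\[
 \|x_\theta^{(k)}-q(H)A^Tb\|=\|A^Tb\|\,\|(f_\theta-q)(T_k)e_1\|
 \le\|A^Tb\|\,\|w(T_k)e_1\|=\|w(H)A^Tb\|.
\]
Also $\|x_\theta^{TSVD}-q(H)A^Tb\|\le\|w(H)A^Tb\|$. The left side of \eqref{band}
is thus at most $4\sum_jw(\sigma_j^2)^2\sigma_j^2b_j^2$, and \eqref{psi} completes
the proof.
\end{proof}

From now on $p$ is a fixed integer such that $2p>\beta$ and, for the power law,
$\alpha(4p-2)>1$.

\begin{theorem}\label{hyb}
Let $(A,\hat b)\in\cC$ and $\tau_0\le\theta\le1$. Then
\[
 \E\|x_\theta^{(k)}-\xt\|^2\le C\theta^{2\nu}
\]
for every $k\ge C\theta^{-1/(1+\alpha)}$ if $s_j=j^{-\alpha}$, and for every
$k\ge C(1+\log(1/\theta))$ if $s_j=\rho^{1-j}$.
\end{theorem}

\begin{proof}
For the power law, the choice $j=\lceil\theta^{-1/(1+\alpha)}\rceil$ gives
$\kappa(\theta)\le C\theta^{-1/(1+\alpha)}$. For the geometric profile, the choice
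$j=\lceil\log_\rho(1/\theta)\rceil$ gives $\kappa(\theta)\le C(1+\log(1/\theta))$.
So Theorem~\ref{shadow} applies. Since
$\E b_j^2=\sigma_j^2(v_j^T\xt)^2+\eta^2$, relations \eqref{tsvd} and \eqref{band}
give
\begin{equation}\label{risk}
 \E\|x_\theta^{(k)}-\xt\|^2\le
 C\sum_j\min\Big\{1,\frac{\theta}{\sigma_j}\Big\}^{4p}(v_j^T\xt)^2
 +C\sum_j\min\Big\{1,\frac{\sigma_j}{\theta}\Big\}^{4p}\frac{\eta^2}{\sigma_j^2}.
\end{equation}
For the power law, the first sum is at most
$\sum_j\min\{\theta,\sigma_j\}^{2\beta}\le C\theta^{2\nu}$. The second is at most
\begin{equation}\label{noise}
 \frac{\eta^2}{\theta^2}\sum_j\min\Big\{1,\frac{\sigma_j}{\theta}\Big\}^{4p-2}
 \le C\eta^2\theta^{-2-1/\alpha}\le C\theta^{2\nu},
\end{equation}
because $\eta\le\theta^{1+\beta}$. For the geometric profile, the two sums in
\eqref{risk} are dominated by geometric series on each side of $\theta$. They are
at most $C\theta^{2\beta}$ and $C\eta^2\theta^{-2}\le C\theta^{2\beta}$.
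\end{proof}

\begin{remark}
For the power law and $\theta=\tau_0$, hybrid LSQR reaches a best possible solution
after $\mathcal O(k_0^{\alpha/(1+\alpha)})$ steps, and it keeps this accuracy at
every later step. The Krylov subspace at that point has dimension $o(k_0)$, so it
cannot approximate the dominant singular subspace of dimension $k_0$. Moreover,
if $r\ge k_0$, every approximation to $A$ of that rank has an error far above
$\sigma_{k_0}$. Thus neither a small subspace distance at $k_0$ nor
$\gamma_k\approx\sigma_{k_0+1}$ is needed for this order of accuracy.
\end{remark}

We next decide when the truncation of $B_k$ can be omitted. The accuracy in part
(i) below parallels the result of \cite{hr} for interpolated iterates. What we
need in addition is that an actual iterate attains it within the same number of
steps as above.

\begin{theorem}\label{pure}
Let $s_j=j^{-\alpha}$ and $(A,\hat b)\in\cC$.

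{\rm(i)} If $\alpha>1/2$, $\tau_0\le\theta\le1$ and
$k\ge C\theta^{-1/(1+\alpha)}$, then
$\E\min_{0\le i\le k}\|x^{(i)}-\xt\|^2\le C\theta^{2\nu}$.

{\rm(ii)} If $\alpha\le1/2$ and $\eta$ is fixed, then
$\min_{i\ge1}\|x^{(i)}-\xt\|\to\infty$ in probability as $r\to\infty$.
\end{theorem}

\begin{proof}
(i) If LSQR terminates before step $k$, let $k$ be its last step. Write
$x^{(i)}=(I-R_i(H))A^\dagger b$, where $R_i$ is the residual polynomial. Define
$R_t$ and $x^{(t)}$ for real $t\in[0,k]$ by linear interpolation. The function
$\varrho(t)=-R_t'(0)$ is piecewise linear and increases from zero. By
\cite[Lemmas~4.5 and 4.7, Proposition~4.6]{hr}, which extend an inequality of
Nemirovskii, we have almost surely
\begin{equation}\label{hrfacts}
 1-\varrho(t)\lambda\le R_t(\lambda)\le1\quad(0\le\lambda\le1/\varrho(t)),\qquad
 \sum_jR_t(\sigma_j^2)^2b_j^2\le\sum_j\exp(-\varrho(t)\sigma_j^2)b_j^2.
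\end{equation}
For a sufficiently large constant $C$, call $t$ admissible if
\[
 \varrho(t)\le\theta^{-2},\qquad
 \sum_jR_t(\sigma_j^2)^2b_j^2\le\sum_j\min\{1,C(\theta/\sigma_j)^{4p+2}\}b_j^2.
\]
For admissible $t$ and $\sigma_j<\theta$ we have
$0\le1-R_t(\sigma_j^2)\le\sigma_j^2/\theta^2$. Hence
\[
 \sum_{\sigma_j\ge\theta}R_t(\sigma_j^2)^2b_j^2\le
 C\sum_{\sigma_j\ge\theta}(\theta/\sigma_j)^{4p+2}b_j^2
 +2\sum_{\sigma_j<\theta}(\sigma_j/\theta)^2b_j^2.
\]
Dividing by $\theta^2$ and adding the components with $\sigma_j<\theta$, we get
\[
 \|x^{(t)}-x_\theta^{TSVD}\|^2\le\Delta^2:=
 C\sum_{\sigma_j\ge\theta}\Big(\frac{\theta}{\sigma_j}\Big)^{4p}
 \frac{b_j^2}{\sigma_j^2}
 +3\sum_{\sigma_j<\theta}\Big(\frac{\sigma_j}{\theta}\Big)^4\frac{b_j^2}{\sigma_j^2}.
\]
Since $\alpha>1/2$, we have $\sum_{\sigma_j<\theta}\sigma_j^2\le C\theta^{2-1/\alpha}$.
The estimates in the preceding proof then give $\E\Delta^2\le C\theta^{2\nu}$.

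By \eqref{tsvd}, it remains to find an integer $i\le k$ with
$\|x^{(i)}-x_\theta^{TSVD}\|\le3\Delta$. If $\varrho(k)\le\theta^{-2}$, then $k$ is
admissible, by \eqref{psi} and the minimal residual property of LSQR. Otherwise
choose $t_1<t_2$ with $\varrho(t_1)=\theta^{-2}/2$ and $\varrho(t_2)=\theta^{-2}$.
By \eqref{hrfacts}, every point of $[t_1,t_2]$ is admissible, and we are done if
one of them is an integer. If instead $i<t_1<t_2<i+1$, then
\[
 x^{(i)}=x^{(t_1)}-a\big(x^{(t_2)}-x^{(t_1)}\big),\qquad
 a=\frac{\varrho(t_1)-\varrho(i)}{\varrho(t_2)-\varrho(t_1)}\in[0,1],
\]
which gives the bound $3\Delta$.

(ii) The norms of the LSQR iterates increase with $i$ \cite{hansen}, and
$\|x^{(1)}\|\ge\|A^Tb\|/\sigma_1^2$. The vectors $A^T\hat b$ and $\xt$ are bounded
on $\cC$. On the other hand, $\|A^Te\|^2=\sum_j\sigma_j^2(u_j^Te)^2$ tends to
infinity in probability, because $\sum j^{-2\alpha}$ diverges.
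\end{proof}

\begin{remark}
If accuracy is required uniformly in the size of the problem, then additional
regularization is needed exactly for $\alpha\le1/2$. This is a smaller range than
the range $\alpha\le1$ of all mildly ill-posed problems. Part (ii) keeps the
variance of each entry of $e$ fixed and places no bound on $\|e\|$.
\end{remark}

Hybrid LSQR uses one pass for each product. To save passes, we remove the large
singular values in a few block products and then apply hybrid LSQR to the rest.
The first stage is the randomized range finder of \cite{hmt}, and the splitting
is that of two-level and subspace preconditioned methods \cite{hv,jhs}. The point
to be proved is that the splitting preserves the smoothness of $\xt$ without any
logarithmic loss.

We use three standard facts \cite[Propositions~10.1 and 10.2]{hmt},
\cite[Theorem~3.2.12]{muirhead}. Let $\Omega$ be Gaussian with $l$ columns, let
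$G\in\R^{N\times(N+g)}$ be Gaussian, and let $S$ and $z\ne0$ be fixed. Then
\begin{equation}\label{gauss}
 \E\|S\Omega\|\le\sqrt l\,\|S\|+\|S\|_F,\qquad
 \E\|G^\dagger\|\le\frac{3\sqrt{N+g}}{g}\ \ (N,g\ge2),\qquad
 \frac{\|z\|^2}{\|G^\dagger z\|^2}\sim\chi^2_{g+1}.
\end{equation}

\begin{theorem}\label{deflate}
Let $s_j=j^{-\alpha}$. There is a constant $d_0$ such that
$\varepsilon(K,d)\le C\max\{s_K/d,\tau_0\}^\nu$ for $d_0\le d\le K$.
\end{theorem}

\begin{proof}
Put
\[
 l=\min\{\lfloor K/(16p+8)\rfloor,\,2k_0\},\qquad k=\lfloor d/4\rfloor,\qquad
 \theta=\max\{C_1s_l/d,\,\tau_0\},
\]
where $C_1$ is a large constant and $d_0\ge C_1$ is chosen afterwards. Then
$l\ge2$, $\theta\le1$ and $\theta\le C\max\{s_K/d,\tau_0\}$. The algorithm is as
follows.
\begin{enumerate}
\item Draw a Gaussian $\Omega\in\R^{n\times2l}$. Compute an orthonormal basis $W$
of the range of $H^{2p}\Omega$, and compute $AW$. Let $\Pi$ and $\Pi'$ be the
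orthogonal projectors onto the ranges of $W$ and $AW$.
\item Apply $k$ steps of hybrid LSQR with level $\theta$ to $A'=(I-\Pi')A$ and
$b'=(I-\Pi')b$. Call the result $x'$.
\item Return $\tilde x=x'+W(AW)^\dagger(b-Ax')$.
\end{enumerate}
It makes at most $4p+2+2k\le d$ passes and $2l(4p+1)+2k+1\le K$ products.

We work in the range of $A^T$, in the basis $v_1,\ldots,v_r$. There $H$ is diagonal
and invertible, and $\Omega$ is still Gaussian. Put $\mu=s_l^2$. We claim that,
with probability at least $19/20$,
\begin{equation}\label{three}
 \|H^{-t}\Pi\|\le C\mu^{-t},\qquad\|(I-\Pi)H^t\|\le C\mu^t,\qquad
 \|H^{-t}(I-\Pi)H^t\|\le C\qquad(0\le t\le p).
\end{equation}
The first bound is trivial if $r<4l$, and the other two are trivial if $r\le l$.
Otherwise let the subscripts $1$ and $2$ denote the first $l$ and the remaining
coordinates, and, when $r\ge4l$, let $\Omega_0$ consist of the first $4l$ rows of
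$\Omega$. We have $\|H_2^p\|_F\le C\mu^p\sqrt l$ because $4p\alpha>1$.
By \eqref{gauss} and Markov's inequality, with probability at least $19/20$,
\[
 \|\Omega_0^\dagger\|,\ \|\Omega_1^\dagger\|\le C/\sqrt l,\qquad
 \|H_2^p\Omega_2\|\le C\mu^p\sqrt l .
\]
Consequently $\|H_2^{2p-t}\Omega_2\|\le C\mu^{2p-t}\sqrt l$ for $0\le t\le p$.

For $y=H^{2p}\Omega a$ we have
$\|y\|\ge\sigma_{4l}^{4p}\|\Omega_0a\|\ge c\mu^{2p}\sqrt l\,\|a\|$, and so
\[
 \|H^{-t}y\|\le\|H_1^{-t}y_1\|+\|H_2^{2p-t}\Omega_2a\|\le C\mu^{-t}\|y\|.
\]
This is the first bound in \eqref{three}. Next, for a unit vector $w$, put
$a=\Omega_1^\dagger H_1^{t-2p}w_1$ and $z=H^tw-H^{2p}\Omega a$. Then $z_1=0$ and
$\|a\|\le C\mu^{t-2p}/\sqrt l$. It follows that $\|z\|\le C\mu^t$ and
$\|H^{-t}z\|\le C$. Since $(I-\Pi)H^tw=z-\Pi z$, we obtain the second bound and,
using the first, the third.

Now fix $\Omega$ satisfying \eqref{three}. Taking $t=1/2$ and using
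$\|y\|^2\le\|Ay\|\,\|H^{-1/2}y\|$, we find
\begin{equation}\label{half}
 \|A'\|\le\|A(I-\Pi)\|\le Cs_l,\qquad\|(AW)^\dagger\|\le C/s_l .
\end{equation}
The quantity $\kappa(\theta)$ for $A'$ is at most $\|A'\|/(2\theta)\le Cd/C_1$.
For large $C_1$ and $d_0$, Theorem~\ref{shadow} and \eqref{risk} therefore apply to
the problem in step 2, whose true solution is $(I-\Pi)\xt$.

The singular values of $A'$ do not exceed those of $A$, so \eqref{noise} bounds the
second sum in \eqref{risk}. For the first sum, observe that
$H'=A'^TA'=H-HW(W^THW)^{-1}W^TH$ is a Schur complement. Its pseudoinverse is
$(I-\Pi)H^{-1}(I-\Pi)$. Hence
\[
 (H'^\dagger)^p(I-\Pi)H^p=M_0M_1\cdots M_p,\qquad M_t=H^{-t}(I-\Pi)H^t,
\]
and this matrix has norm at most $C$. Split $\xt=x_++x_-$ into its components with
$\sigma_j\ge\theta$ and $\sigma_j<\theta$. The square root of the first sum in
\eqref{risk}, for the problem in step 2, is at most
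\[
 \theta^{2p}\|(H'^\dagger)^p(I-\Pi)x_+\|+\|x_-\|
 \le C\theta^{2p}\|H^{-p}x_+\|+\|x_-\|\le C\theta^\nu .
\]
Thus $\xi=x'-(I-\Pi)\xt$ satisfies $\E\|\xi\|^2\le C\theta^{2\nu}$, where the
expectation is over $e$.

Finally, $\Pi\xi=0$ and
\[
 \tilde x-\xt=\xi-W(AW)^\dagger A(I-\Pi)\xi+W(AW)^\dagger e.
\]
By \eqref{half}, the middle term has norm at most $C\|\xi\|$. The last term has mean
square at most $C\eta^2l/s_l^2\le C\tau_0^{2\nu}$, since $l\le2k_0$. Markov's
inequality gives $\|\tilde x-\xt\|\le C\theta^\nu$ with conditional probability at
least $19/20$.
\end{proof}

\section{The cost of a best possible regularized solution}\label{lower}

We now show that no algorithm improves on these bounds. We begin with a Gaussian
system of dimension proportional to $K$. The proof uses the hidden random matrix
method \cite{bhsw,dem}, in which the unexplored part of the matrix remains
Gaussian; see \cite{wu} for a rectangular version. We need a form that allows
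products on both sides and counts passes separately from products.

\begin{theorem}\label{hidden}
Let $1\le d\le K$, $N\ge8K$ and $g\ge1$, and let $G\in\R^{N\times(N+g)}$ be Gaussian.
The output $\tilde x$ of any algorithm that makes at most $K$ products with $G$ and
$G^T$ in at most $d$ passes satisfies, with probability at least $2/5$,
\[
 \|\tilde x-G^\dagger e_1\|\ge\frac{\exp(-gd/N)}{8\sqrt g}.
\]
\end{theorem}

\begin{proof}
We reveal the random seed, the answers to all products, and some further
information, in such a way that the following holds after each pass. We have
$G=G_0+XG'Y^T$, where $G_0$, $X$ and $Y$ are known and $X$, $Y$ have orthonormal
columns. Given everything known, $G'\in\R^{N'\times(N'+g)}$ is Gaussian. Finally,
there is a known vector $z\ne0$ such that $y=Y^TG^\dagger e_1$ solves
\begin{equation}\label{reduced}
 G'y=z.
\end{equation}
At the start $G'=G$ and $z=e_1$. A pass with $G$ or $G^T$ is determined by a pass
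with $G'$ or $G'^T$, so it suffices to describe how a pass with $l$ vectors replaces
$(G',z,N')$ by a new triple $(G'',z',N'')$.

Suppose that the pass multiplies by $G'$. After a known rotation of the columns, its
vectors are supported on the first $l$ coordinates. Partition $G'=(G_1,G_2)$
accordingly, and let $Z$ be an orthonormal basis of the null space of $G_1^T$.
Reveal $G_1$ and $(I-ZZ^T)G_2$. Then $G''=Z^TG_2$ is conditionally Gaussian with
$N''=N'-l$ rows, and \eqref{reduced} implies $G''y_2=z':=Z^Tz$. The range of $Z$ is
uniformly distributed, so $\|z\|^2/\|z'\|^2$ is distributed as
$1+\chi_l^2/\chi_{N''}^2$ with independent chi-square variables. Its conditional
expectation is
\begin{equation}\label{right}
 1+\frac{l}{N''-2}.
\end{equation}

Suppose that the pass multiplies by $G'^T$. After a known rotation of the rows, its
vectors and $z$ are all supported on the first $l+1$ coordinates. Let $G_1$ consist of
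these rows of $G'$, let $G_2$ consist of the other $N''=N'-l-1$ rows, and let $z_1$ be
the leading part of $z$. Let $Z$ be an orthonormal basis of the null space of $G_1$.
Reveal $G_1$ and $G_2(I-ZZ^T)$. Then $G''=G_2Z$ is conditionally Gaussian.
By \eqref{reduced} we have $y=G_1^\dagger z_1+ZZ^Ty$, and so
\[
 G''Z^Ty=z':=-G_2G_1^\dagger z_1,
\]
which is a known vector. By \eqref{gauss} and the independence of $G_1$ and $G_2$, the
ratio $\|z\|^2/\|z'\|^2$ is distributed as $\chi^2_{N''+g+1}/\chi^2_{N''}$ with
independent variables. Its conditional expectation is
\begin{equation}\label{left}
 1+\frac{g+3}{N''-2}.
\end{equation}

At most $K+d\le2K$ rows are removed in all, so $N''-2\ge N/2$ throughout. Let $K'$ and
$d'$ be the numbers of products and passes made so far. By \eqref{right} and
\eqref{left}, the quantity $\|z\|^{-2}\exp(-2(K'+(g+3)d')/N)$ is a supermartingale.
Hence the final vector $z$ satisfies $\E\|z\|^{-2}\le\exp(1+2gd/N)$, and
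\eqref{gauss} gives
\[
 \E\|G'^\dagger z\|^{-2}\le(g+1)\exp(1+2gd/N).
\]
By Markov's inequality, $\|G'^\dagger z\|\ge\exp(-gd/N)/(8\sqrt g)$ with probability at
least $9/10$.

The vector $\tilde y=Y^T\tilde x$ is known, and \eqref{reduced} gives
\[
 \|\tilde x-G^\dagger e_1\|\ge\|G'^\dagger G'(\tilde y-y)\|
 =\|G'^\dagger G'\tilde y-G'^\dagger z\|.
\]
Replacing $G'$ by $-G'$ preserves its conditional distribution, fixes
$G'^\dagger G'\tilde y$ and changes the sign of $G'^\dagger z$. So, with probability at
least $1/2$, these two vectors have a nonpositive inner product, and the last norm is
then at least $\|G'^\dagger z\|$. Both events occur with probability at least $2/5$.
\end{proof}

To use this result we must place $G$ inside a problem of $\cC$. Take $N=gd\asymp K$ and
scale $G$ to have norm about $s_K$. Its smallest singular values are then about
$\tau=s_K/d$. A direct sum is not enough. The Picard condition would allow a
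coefficient $\tau^\beta$ on each of the roughly $g$ singular vectors of $G$ at that
level, whereas the error $\tau^\nu$ corresponds to $\tau^{-1/\alpha}$ such
coefficients. We therefore couple $G$ to a known diagonal matrix through the
right-hand side itself. This leaves the solution unchanged and mixes the singular
vectors. The effect resembles the broadening of a discrete level coupled to a
continuum \cite{fano}, and we analyze it with a secular equation, as is usual for rank
one modifications \cite{golub}.

\begin{theorem}\label{low}
Let $s_j=j^{-\alpha}$. For all $1\le d\le K$ and all $\eta$,
\[
 \varepsilon(K,d)\ge c\,(s_K/d)^\nu .
\]
\end{theorem}

\begin{proof}
Put $\tau=s_K/d$, $g=\lceil8K/d\rceil$ and $N=gd$, so that $8K\le N\le9K$ and
$8\le g\le N$. Let $G\in\R^{N\times(N+g)}$ be Gaussian. By \eqref{gauss}, there is an
absolute constant $C_0\ge1$ such that, with probability at least $9/10$,
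\begin{equation}\label{event}
 \|G\|\le C_0\sqrt N,\qquad\|G^\dagger\|\le C_0\sqrt N/g,\qquad
 \|G^\dagger e_1\|\le C_0/\sqrt g.
\end{equation}
The construction uses three constants, chosen in this order: a small $a\le1$, a large
$L$, and a small $c_1$. Define
\[
 F=\frac{as_K}{C_0\sqrt N}\,G,\qquad
 b_0=c_1\tau^\nu\sqrt g\,\frac{as_K}{C_0\sqrt N}\,e_1,\qquad
 x_0=F^\dagger b_0=c_1\tau^\nu\sqrt g\,G^\dagger e_1 .
\]
Let $J$ be the least integer with $s_J\le a\tau/(2C_0^2)$, so that
$J\asymp\tau^{-1/\alpha}$. Put $D=\mathrm{diag}(s_1,\ldots,s_{2J})$, and define
$h\in\R^{2J}$ by
\[
 h_j=\sqrt{f(j)/j},\qquad f(y)=Ly^{2\alpha\nu}\max\{2-y/J,\,0\}.
\]
Recall that $2\alpha\nu=2\alpha\beta-1>0$. The problem is
\begin{equation}\label{hard}
 A=\begin{pmatrix}F&b_0h^T\\0&D\end{pmatrix}
 =\begin{pmatrix}F&0\\0&D\end{pmatrix}\begin{pmatrix}I&x_0h^T\\0&I\end{pmatrix},
 \qquad\hat b=\begin{pmatrix}b_0\\0\end{pmatrix},\qquad
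 \xt=\begin{pmatrix}x_0\\0\end{pmatrix}.
\end{equation}
The formula for $\xt$ holds because this vector solves $Ax=\hat b$ and is orthogonal to
the null space of $A$, which is that of $F$ padded with zeros.

The quantities $b_0$, $h$, $D$ and $e$ do not depend on $G$. An algorithm for
\eqref{hard} can therefore be simulated with the same numbers of products and passes
with $G$, the noise being part of the seed. By Theorem~\ref{hidden}, its error is at
least $c_1\tau^\nu/24$ with probability at least $2/5$. Hence there is a fixed $G$
satisfying \eqref{event} for which this happens with probability at least $3/10$. It
remains to show that \eqref{event} implies $(A,\hat b)\in\cC$. We record that, under
\eqref{event},
\begin{equation}\label{sizes}
 2s_J\le\sigma_N(F)\le\|F\|\le as_K,\qquad
 \|x_0\|\le Cc_1J^{-\alpha\nu},\qquad\|h\|^2\le CLJ^{2\alpha\nu}.
\end{equation}

\emph{The singular values.} Let $\mu_j$ be the nonzero singular values of
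$\mathrm{diag}(F,D)$. If $s_j\ge as_K$, then $\mu_j=s_j$. Otherwise
$j>a^{-1/\alpha}K$. Inserting the $N$ singular values of $F$, all of which exceed
$s_{2J}$, into those of $D$ gives
\[
 s_j\le\mu_j\le s_{j-N}\le(1-9a^{1/\alpha})^{-\alpha}s_j\le\sqrt\zeta\,s_j
\]
for small $a$. The triangular factor in \eqref{hard} and its inverse have norm at most
$1+\|x_0\|\,\|h\|$. By \eqref{sizes}, this is at most $\sqrt\zeta$ when $c_1$ is small in
terms of $L$. Thus $\zeta^{-1}s_j\le\sigma_j\le\zeta s_j$.

\emph{The Picard condition.} Let $(\sigma,u,v)$ be any singular triplet of $A$ with
$\sigma>0$. Partition $u=(u_F,u_D)$ and $v=(v_F,v_D)$, and put
$\omega=u^T\hat b=u_F^Tb_0$. We may assume $\omega\ne0$. The second block rows of
$A^Tu=\sigma v$ and $Av=\sigma u$ read $\omega h+Du_D=\sigma v_D$ and
$Dv_D=\sigma u_D$. Therefore
\begin{equation}\label{bath}
 (\sigma^2I-D^2)v_D=\sigma\omega h,\qquad\text{and hence}\qquad
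 |\omega|\le\frac{|\sigma^2-s_i^2|}{\sigma h_i}\quad(1\le i<2J).
\end{equation}
In particular, $\sigma\ne s_i$ for $i<2J$. Write $\sigma=t^{-\alpha}$ with a real number
$t\ge\zeta^{-1/\alpha}$.

Suppose first that $t\le J$, and take $i=\lceil t\rceil$. Then $i\asymp t$,
$|\sigma^2-s_i^2|\le2\alpha t^{-2\alpha-1}$ and $h_i\ge\sqrt L\,i^{\alpha\beta-1}$.
So \eqref{bath} gives $|\omega|\le CL^{-1/2}\sigma^{1+\beta}$, where $C$ is independent of
$L$ and $c_1$. We fix $L$ so that $CL^{-1/2}\le1$.

Suppose now that $t>J$. Then $\sigma<\sigma_N(F)/2$. The first block rows give
\[
 (FF^T-\sigma^2I)u_F=-\sigma(h^Tv_D)b_0 .
\]
Multiply by $b_0^T(FF^T-\sigma^2I)^{-1}$, insert $h^Tv_D$ from \eqref{bath}, and divide by
$\omega$. We obtain
\begin{equation}\label{secular}
 \sum_{j<2J}\frac{\sigma^2h_j^2}{s_j^2-\sigma^2}
 =\frac1{b_0^T(FF^T-\sigma^2I)^{-1}b_0}\ge\frac1{2\|x_0\|^2}.
\end{equation}
Let $i\ge J$ be an integer nearest to $t$, so that $|t-j|\ge|i-j|/2$ for all integers
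$j$. We claim that the terms with $j\ne i$ in \eqref{secular} sum to
$\mathcal O(J^{2\alpha\nu})$.

The function $1/(y^{2\alpha}-1)-1/(2\alpha(y-1))$ is bounded on $(0,\infty)$. Taking
$y=t/j$, we see that the sum in question equals
\[
 \frac1{2\alpha}\sum_{j\ge1,\ j\ne i}\frac{f(j)}{t-j}+\mathcal O(\|h\|^2).
\]
We have $f\le CJ^{2\alpha\nu}$, and $f$ has Lipschitz constant $CJ^{2\alpha\nu-1}$ on
$[J/2,\infty)$. At most $2J$ terms with $|j-i|>J/2$ are nonzero, and each is
$\mathcal O(J^{2\alpha\nu-1})$. In each of the remaining terms we replace $f(j)$ by
$f(i)$, again with an error $\mathcal O(J^{2\alpha\nu-1})$. What is left is $f(i)$ times
\[
 \sum_{0<|j-i|\le J/2}\frac1{t-j}
 =\sum_{1\le l\le J/2}\frac{2(t-i)}{(t-i)^2-l^2}=\mathcal O(1).
\]
This proves the claim.

By \eqref{sizes}, for small $c_1$ the terms with $j\ne i$ contribute at most
$1/(4\|x_0\|^2)$ to \eqref{secular}. The term $j=i$ must therefore be present and be at
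least as large as this number. That is, $i<2J$ and
$|s_i^2-\sigma^2|\le4\|x_0\|^2\sigma^2h_i^2$. Since $h_i\le CJ^{\alpha\beta-1}$,
relations \eqref{bath} and \eqref{sizes} yield
\[
 |\omega|\le4\|x_0\|^2\sigma h_i\le Cc_1^2\,\sigma J^{-\alpha\beta}.
\]
As $t<2J$, the right side is at most $\sigma^{1+\beta}$ for small $c_1$.
\end{proof}

\begin{remark}
The matrix \eqref{hard} has only $\mathcal O(Kd^{1/\alpha})$ rows and columns. Its size
can be increased freely by continuing the diagonal of $D$ and padding $h$ with zeros, and
zero rows make it square. It has a null space of dimension $g$. The proof remains valid
if the algorithm is told the noise vector, and $\zeta$ may be as close to one as we
please.
\end{remark}

We can now state the main result. For a constant $M$, let $\mathrm{cost}_M(d)$ be the
least $K\ge1$ with $\varepsilon(K,d)\le M\tau_0^\nu$. The value $d=\infty$ means that the
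number of passes is not restricted.

\begin{theorem}\label{main}
Let $s_j=j^{-\alpha}$ with $\alpha>0$, $2\alpha\beta>1$, $\zeta>1$ and $0<\eta\le1$.
There are constants $d_0$ and $M_0$, depending only on $\alpha$, $\beta$ and $\zeta$,
such that
\begin{equation}\label{mainlaw}
 \varepsilon(K,d)\asymp\max\Big\{\frac1{K^\alpha d},\,\tau_0\Big\}^{\beta-1/(2\alpha)},
 \qquad d_0\le d\le K.
\end{equation}
For $M\ge M_0$, with constants that also depend on $M$,
\begin{equation}\label{cost}
 \mathrm{cost}_M(d)\asymp\max\big\{k_0d^{-1/\alpha},\ k_0^{\alpha/(1+\alpha)}\big\},
 \qquad d_0\le d\le\infty.
\end{equation}
The lower bounds also hold for $1\le d<d_0$. Hybrid LSQR with $\theta=\tau_0$ attains the
order of $\mathrm{cost}_M(\infty)$.
\end{theorem}

\begin{proof}
In view of Theorems~\ref{deflate} and \ref{low}, relation \eqref{mainlaw} needs only the
classical statistical bound $\varepsilon(K,d)\ge c\tau_0^\nu$, which holds even if $A$ is
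known. We include a proof.

Take $A=\mathrm{diag}(s_1,\ldots,s_{2k_0})$ and $a=s_{2k_0}^\beta$. Let the first $k_0$
entries of $\xt$ vanish, and let the others be independent and uniform on $[-a,a]$. For
$j>k_0$ we have $s_ja\le\eta$. Hence the supremum, over $|x_j|\le a$, of the density of
$b_j$ has integral $1+2s_ja/(\sqrt{2\pi}\,\eta)\le2$. Bound the densities by these suprema
and integrate over $\xt$ first. We find that any estimator has an error at most $\epsilon$
with probability at most $2^{k_0}V/(2a)^{k_0}$, where
$V\le(5\epsilon/\sqrt{k_0})^{k_0}$ is the volume of a ball of radius $\epsilon$ in
$\R^{k_0}$. For $\epsilon=a\sqrt{k_0}/10\asymp\tau_0^\nu$ this probability is at most
$1/2$, as required.

An algorithm with $K$ products makes at most $K$ passes, and
$\tau_0\asymp k_0^{-\alpha}$. By Theorem~\ref{low}, the inequality
$\varepsilon(K,d)\le M\tau_0^\nu$ therefore forces $K^\alpha\min\{d,K\}\ge ck_0^\alpha$.
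By Theorem~\ref{deflate}, it holds if $d,K\ge d_0$ and
$K^\alpha\min\{d,K\}\ge k_0^\alpha$, provided $M_0$ is large. This is \eqref{cost}.
The last assertion follows from Theorem~\ref{hyb} and Markov's inequality.
\end{proof}

\begin{remark}
The optimal cost has order $k_0^{1/2}$ for $\alpha=1$, the decay of numerical
differentiation, and $k_0^{1/5}$ for $\alpha=1/4$, the decay of the Radon transform in the
plane. Any method with a bounded number of passes, such as a randomized SVD with a fixed
number of power steps, needs order $k_0$ products on $\cC$. Relation \eqref{cost} also
shows that a method using the optimal order of products must make order
$k_0^{\alpha/(1+\alpha)}$ passes. In this sense the sequential nature of Lanczos
bidiagonalization cannot be avoided.
\end{remark}

For severely ill-posed problems the cost is proportional to the number of SVD components.

\begin{theorem}\label{severe}
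Let $s_j=\rho^{1-j}$ with $\rho>1$, $\beta>0$ and $\zeta>1$. For every sufficiently large
$M$ we have $\mathrm{cost}_M(\infty)\asymp k_0$, with constants that also depend on $M$.
Hybrid LSQR with $\theta=\tau_0$ attains this order.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{hyb}, since $k_0\asymp1+\log(1/\tau_0)$.

For the lower bound, let $N=8K$ and $g=LN$ with an integer $L$, and let
$G\in\R^{N\times(N+g)}$ be Gaussian. With probability at least $9/10$, all its singular
values lie within $\sqrt N+3$ of $\sqrt{N+g}$ \cite[Theorem~II.13]{ds}. For a large
constant $L$, those of $G/\sqrt{N+g}$ then lie in $[\zeta^{-1},\zeta]$. Put
\[
 A=\frac{\mathrm{diag}(s_1,\ldots,s_N)\,G}{\sqrt{N+g}},\qquad
 \hat b=\delta e_1,\qquad\delta=\zeta^{-1}(s_N/\zeta)^\beta .
\]
On this event $A$ has the required singular values, and
$\xt=\delta\sqrt{N+g}\,G^\dagger e_1$ has norm at most $\zeta\delta\le\sigma_N^\beta$.
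Hence $|u_j^T\hat b|\le\sigma_j\|\xt\|\le\sigma_j^{1+\beta}$, and $(A,\hat b)\in\cC$.
As before, Theorem~\ref{hidden} with $d=K$ gives
\[
 \varepsilon(K,\infty)\ge\delta\exp(-LK)/8\ge c\exp(-CK).
\]
Since $\tau_0\le\rho^{1-k_0}$, the inequality $\varepsilon(K,\infty)\le M\tau_0^\beta$
implies $k_0\le C(K+1)\le2CK$.
\end{proof}

\section{Conclusions}\label{concl}

On the class \eqref{class}, a best possible regularized solution costs order $k_0$
products for severely ill-posed problems and order $k_0^{\alpha/(1+\alpha)}$ for
moderately and mildly ill-posed ones. Hybrid LSQR attains these costs, and no randomized
algorithm that accesses $A$ through products improves on it by more than a constant factor
in the worst case. For the power law, $K$ products in $d\ge d_0$ passes resolve the
singular values down to $s_K/d$, as far as the noise permits. The accuracy of a rank $K$
approximation accounts for the factor $s_K$, and the iteration supplies the further factor
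$1/d$.

Several questions remain. Our lower bounds are worst-case statements. They use rank
deficient matrices, $\zeta>1$ and the inequality form of the Picard condition, and they do
not cover exactly prescribed singular values or matrices with additional known structure.
Our upper bounds assume exact arithmetic and a truncation level chosen from the parameters
of the class, and we report no numerical experiments. It would be of interest to find the
sharp constants, and to know whether a data-driven choice of the truncation level and the
stopping index can keep the optimal cost.

\end{document}
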